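# Maximal and universal couplings of density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single transport plan can be nearly optimal for all pairs of quantum states at once, when the cost is the projector onto the antisymmetric subspace. The answer is yes. From one classical random seed we construct, for every density matrix, a random pure state with that mean. For each pair of density matrices the resulting cost is within an absolute factor of the optimum over all couplings, entangled ones included. The factor tends to 2 for highly mixed states, and this is best possible. For a single pair at trace distance $D$ we show that the SWAP-fidelity is at least $1-D$ and determine when equality holds. Finally, the optimal transport cost of order one between pure-state ensembles lies between $D$ and $\frac54D$ in every dimension, and both constants are sharp.

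---

*Introduction.*—Couplings turn statements about the closeness of probability distributions into statements about samples. Two distributions can be sampled together so that the outcomes differ with probability equal to their total variation distance [1]. At the price of a factor two, this can be arranged for all distributions simultaneously [2, 3].

Friedland, Eckstein, Cole and Życzkowski [4, 5] studied a quantum transport problem in which the event that the outcomes differ is replaced by the antisymmetric projector (see also [6, 7]). They expressed its value through the SWAP-fidelity. This cost is now known not to be monotone under channels [8], and its square root violates the triangle inequality in general [9, 10]. The restriction to separable couplings [11, 12] does give a metric [13]. A recurring difficulty is that quantum couplings with a common marginal cannot in general be glued.

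Less is known about counterparts of the two classical facts above. The trace distance is not itself a quantum transport cost [6]. The coupling inequality of [14] bounds the distance of the marginals of a given coupling. The maximal coupling used in cryptography concerns the outcomes of a fixed measurement [15]. Quantum correlated sampling [16] uses shared entanglement to prepare a bipartite state approximately.

In this work we establish both facts for the transport problem of [4], with exact marginals and without entanglement. The main result, Theorem 3, is one coupling of all density matrices which is optimal for every pair up to a factor independent of the dimension. Theorems 1 and 5 give sharp bounds for a single pair. They start from a recent rank-one decomposition of Nuradha, Bhalerao, Hirche, Wilde and Xu [17]. Proofs are given in the appendices.

*Classical couplings.*—Let $p,q$ be probability vectors at total variation distance $D$. The *maximal coupling* leaves the common mass $\min(p_i,q_i)$ in place, so the two samples agree with probability $1-D$. In *correlated sampling* each sample must be computed from its own distribution and a shared seed. The best agreement probability that can then be guaranteed on arbitrarily large sets is $(1-D)/(1+D)$ [2, 3].

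*Quantum transport cost.*—Let $\Omega_N$ be the set of density matrices of order $N\ge2$. A coupling of $\rho,\sigma\in\Omega_N$ is a bipartite state $\omega$ with these marginals. With the SWAP operator $S$ and $C^Q=\frac12(\mathbb 1-S)$, the SWAP-fidelity and the transport cost are [4]

$$F_S=\max_\omega \operatorname{Tr}S\omega,\qquad T^Q=\min_\omega \operatorname{Tr}C^Q\omega=\tfrac12(1-F_S).\tag{1}$$

We write $\Delta=\rho-\sigma=\Delta_+-\Delta_-$ for the decomposition into positive and negative parts, and $D=\frac12\|\Delta\|_1$. A unit vector and its projector share a symbol. For pure states $D$ equals

$$s(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}.$$

Separable couplings have the form $\sum_kq_k\,\psi_k\otimes\phi_k$. Minimizing over them one defines [12]

$$M_p(\rho,\sigma)=\min\sum_kq_k\,s(\psi_k,\phi_k)^p.\tag{2}$$

The separable SWAP-fidelity is $F_{\rm sep}=1-M_2$. The best general lower bound in terms of $D$ that we know of passes through the Uhlmann–Jozsa fidelity $F$ [4, 11, 18]:

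$$F_S\ge F_{\rm sep}\ge F\ge(1-D)^2.\tag{3}$$

*Maximal coupling.*—For commuting states the classical construction applies, so $T^Q\le D/2$ [4]. In general the common part $\rho-\Delta_+$ is not positive, and there is no mass to leave in place. The bound holds nevertheless.

**Theorem 1.** *For all $\rho,\sigma\in\Omega_N$,*

$$F_S\ge F_{\rm sep}\ge1-D,\qquad\text{and hence}\qquad T^Q\le\tfrac12D.\tag{4}$$

*Each of the equalities $F_S=1-D$ and $F_{\rm sep}=1-D$ holds iff $\rho\Delta_-=0$ or $\sigma\Delta_+=0$.*

Inequality (4) follows in a few lines from the decomposition of [17] and a rank-one estimate noted in [19, Remark 4.3], but we have not found it stated. Every jointly concave function which is at least $|\langle\psi|\phi\rangle|^2$ on pure states dominates $F_{\rm sep}$. Therefore (4) refines at once the lower bounds $1-D$ known for the root fidelity [18], for $\operatorname{Tr}\rho^t\sigma^{1-t}$ [20, 21], for the superfidelity [22] and for the harmonic means of [19].

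Theorem 1 singles out $C^Q$. A *quantum cost matrix* is a matrix $C\ge0$ whose kernel is the symmetric subspace [4]. Let $T_C$ be its optimal cost. Cancelling the common part of two states corresponds to the inequality

$$T_C(\rho,\sigma)\le D\;T_C(\Delta_+/D,\,\Delta_-/D),\tag{5}$$

which classically holds for every cost vanishing on the diagonal.

**Proposition 2.** *A quantum cost matrix satisfies (5) for all $\rho\ne\sigma$ iff it is a multiple of $C^Q$.*

*One coupling for all states.*—A *universal coupling* assigns a pure state $\psi_\rho$ to each $\rho\in\Omega_N$ and each value of a random seed, in a jointly measurable way, so that $\mathbb E\,\psi_\rho=\rho$. Then $\mathbb E\,\psi_\rho\otimes\psi_\sigma$ is a coupling of $\rho$ and $\sigma$, with cost

$$T^u(\rho,\sigma)=\tfrac12\,\mathbb E\,s(\psi_\rho,\psi_\sigma)^2.$$

Let $\lambda\le1$ denote the largest of the eigenvalues of $\rho$ and $\sigma$.

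**Theorem 3.** *There is an absolute constant $c$ and, for every $N$, an explicit universal coupling such that for all $\rho,\sigma\in\Omega_N$*

$$\sqrt{2T^u}\le\sqrt{1-F_S^2}+c\,\min\Big\{\sqrt{\lambda(1-F_S^2)},\;D\Big\}.\tag{6}$$

*In particular,*

$$T^Q\le T^u\le2\,(1+c\sqrt\lambda)^2\,T^Q,\qquad T^u\le D+O(D^{3/2}).\tag{7}$$

The law of our $\psi_\rho$ is the Scrooge, or GAP, measure of $\rho$ [23, 24]. This is the law of the direction of $\sqrt\rho\,h$ when a Gaussian vector $h$ is reweighted by $|\sqrt\rho\,h|^2$. Reweighting by classical correlated sampling would make $\psi_\rho$ jump with a probability of first order in $\Delta$, whereas $T^Q$ is generically of second order. We produce the weight by two flows instead.

Some discontinuities are unavoidable. For $N=2$ a continuous realization of $\rho\mapsto\psi_\rho$ would retract the Bloch ball onto its boundary. Theorem 3 says that the singularities can be made harmless in mean square. Its leading term cannot be improved.

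**Proposition 4.** *Let $1\le k<\ell$ and $N\ge\ell+k$. For every universal coupling on $\Omega_N$ there are commuting states with $\lambda=1/\ell$ and $D=1-F_S=k/\ell$ such that*

$$2T^u\ge1-F_S^2-\frac{D(1-D)}{\ell+1}.\tag{8}$$

*For $1\le p<2$ there are also distinct states with $\mathbb E\,s(\psi_\rho,\psi_\sigma)^p\ge e^{-1}\ell^{\,1-p/2}M_p$.*

For $k=1$, inequality (8) reads $T^u\ge\frac{2\ell}{\ell+1}T^Q=\frac{\ell}{\ell+1}D$. Both leading constants in (7) are therefore optimal.

In the limit $\lambda\to0$, the best mean squared overlap which can be guaranteed is exactly $F_S^2$ as a function of $F_S$, and exactly $(1-D)^2$ as a function of $D$. The latter lies below the classical value $(1-D)/(1+D)$, although each pair in Proposition 4 commutes. For orders $p<2$ no dimension-free factor exists.

*Transport of order one.*—Classically, $D$ is the Wasserstein distance of order one for the discrete metric. Its quantum counterpart is $M_1$, for which (3) gives only $M_1\le\sqrt{2D}$. We determine the exact range.

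**Theorem 5.** *For all $\rho,\sigma\in\Omega_N$,*

$$D\le M_1\le1-\tfrac12(1-D)\big(1+\sqrt{1-D}\,\big)\le\tfrac54D.\tag{9}$$

*For $N\ge3$ each of the first two inequalities is saturated at every value of $D$, and $5/4$ is optimal. For $N\ge3$ and $1\le p\le2$, the best constant in $M_p\le K_pD$ is*

$$K_p=\sup_{0<\epsilon,s\le1}\frac{\epsilon+(1-\epsilon)s^p}{\epsilon/2+\sqrt{\epsilon^2/4+(1-\epsilon)s^2}},\tag{10}$$

*and it equals one only for $p=2$.*

*Applications.*—Theorem 3 is a substitute for gluing. For any states $\rho_1,\dots,\rho_m$, every two-party marginal of the fully separable state $\mathbb E\,\psi_{\rho_1}\otimes\dots\otimes\psi_{\rho_m}$ is optimal up to a factor independent of $m$ and $N$. Each party can prepare its share knowing only its own state and the seed.

The theorem also relates two approaches to quantum transport. Życzkowski and Słomczyński [25] compared states by classical transport between their Husimi distributions. Use Scrooge measures instead, with ground metric $s/\sqrt2$. Every coupling of these measures gives a quantum coupling of the same cost. By (7), their classical Wasserstein distance of order two therefore lies between $\sqrt{T^Q}$ and $\sqrt2(1+c\sqrt\lambda)\sqrt{T^Q}$.

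Finally, Theorem 1 interprets $D$ as a failure probability without fixing a measurement in advance. A real source $\rho$ and an ideal source $\sigma$ can be driven by one random label so that the real output passes the projective test for the ideal output with probability at least $1-D$.

*Outlook and conclusions.*—For the antisymmetric cost, the maximal coupling bound and correlated sampling both extend to noncommuting states. For the cost of order one, the former loses exactly a factor $5/4$ and the latter has no dimension-free version. We have not computed the constant $c$, and the best factor in (7) for states of low rank remains open. We also do not know whether $2T^u\le1-(1-D)^2$ can hold for all pairs without an error term.

## Appendix A: Maximal coupling

The following is [17, Lemma 3.5]. We include a short proof.

**Lemma A1.** *There are finite decompositions $\rho=\sum_k\rho_k$ and $\sigma=\sum_k\sigma_k$ into positive semidefinite matrices of rank at most one with $\sum_k\|\rho_k-\sigma_k\|_1=\|\Delta\|_1$.*

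*Proof.* Put $Z=\rho+\Delta_-=\sigma+\Delta_+$ and work on its range. The matrices $Z^{-1/2}\rho Z^{-1/2}$ and $Z^{-1/2}\sigma Z^{-1/2}$ lie between $0$ and $\mathbb 1$. This pair is thus a finite convex combination of pairs of projectors $(P,Q)$. By Jordan's lemma on two subspaces, for each such pair we can write $\mathbb 1=\sum_j\Pi_j$, where the projectors $\Pi_j$ commute with $P$ and $Q$, and $P\Pi_j$, $Q\Pi_j$ have rank at most one.

Multiply the triples $(P\Pi_j,Q\Pi_j,\Pi_j)$ by the convex weights, and by $Z^{1/2}$ on both sides. We obtain triples $(\rho_k,\sigma_k,Z_k)$ summing to $(\rho,\sigma,Z)$, with $Z_k\ge\rho_k,\sigma_k$. Hence

$$\sum_k\|\rho_k-\sigma_k\|_1\le\sum_k\operatorname{Tr}(2Z_k-\rho_k-\sigma_k)=\|\Delta\|_1.$$

The reverse bound is the triangle inequality. ∎

We call a nonzero pair $(\rho_k,\sigma_k)=(a_k\psi_k,b_k\phi_k)$ a *block*. Put $s_k=s(\psi_k,\phi_k)$, $m_k=\frac12(a_k+b_k)$ and $\delta_k=\frac12(a_k-b_k)$. A $2\times2$ computation gives

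$$D_k:=\tfrac12\|\rho_k-\sigma_k\|_1=\sqrt{\delta_k^2+a_kb_ks_k^2}=\sqrt{m_k^2-a_kb_k(1-s_k^2)}.\tag{A1}$$

Moreover $\sum m_k=1$, $\sum\delta_k=0$ and $\sum D_k=D$.

*Proof of Theorem 1.* The quantity $m_k-D_k$ is a convex function of $1-s_k^2\in[0,1]$, strictly convex if $a_kb_k>0$. Its endpoint values are $0$ and $\min(a_k,b_k)$. Thus

$$m_k-D_k\le\min(a_k,b_k)(1-s_k^2).\tag{A2}$$

Give $\psi_k\otimes\phi_k$ the weight $\min(a_k,b_k)$. The remainders of $\rho$ and $\sigma$ are positive and have equal traces. Couple them by a product, which contributes nonnegatively to $\operatorname{Tr}S\omega$. Summing (A2) proves (4).

Suppose that $\rho\Delta_-=0$, and let $P$ project onto $\ker\Delta_-$. Then $P\rho=\rho$ and $\operatorname{Tr}P\sigma=1-D$. Every coupling is supported in the range of $P\otimes\mathbb 1$, and

$$(P\otimes\mathbb 1)S(P\otimes\mathbb 1)=(P\otimes P)S\le\mathbb 1\otimes P.$$

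Hence $F_S\le1-D$, and both equalities hold. The case $\sigma\Delta_+=0$ is symmetric.

Conversely, either equality implies $F_{\rm sep}=1-D$. Then (A2) is saturated, so each block has $a_kb_k=0$ or $s_k\in\{0,1\}$. The matrix $\tau=\sum_{s_k=0}\min(a_k,b_k)\psi_k$ therefore has trace $1-D$, and $0\le\tau\le\rho,\sigma$. The positive matrices $\rho-\tau$ and $\sigma-\tau$ have difference $\Delta$ and traces $D$, which forces

$$\rho=\tau+\Delta_+,\qquad\sigma=\tau+\Delta_-.$$

If $\tau=0$ we are done. Otherwise let $V,V'$ be the ranges of $\rho,\sigma$, and work in $V+V'$.

The pair $(\rho,\sigma)$ lies in the relative interior of the set $\mathcal K$ of pairs of states supported in $V$ and $V'$. The concave function $F_{\rm sep}$ therefore has an affine majorant $L$ on $\mathcal K$ which touches it at $(\rho,\sigma)$. Put $L_M(\rho',\sigma')=1-\operatorname{Tr}M(\rho'-\sigma')$. By (4), $L\ge\min_{0\le M\le\mathbb 1}L_M$ on $\mathcal K$. The minimax theorem gives a single $M$ with $L\ge L_M$ on $\mathcal K$.

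At the interior point $(\rho,\sigma)$ we have $L=1-D\le L_M$, so $L=L_M$ on all of $\mathcal K$. It follows that $\operatorname{Tr}M\Delta=D$, that is, $M\Delta_+=\Delta_+$ and $M\Delta_-=0$. It also follows that

$$\langle\psi|M|\psi\rangle-\langle\phi|M|\phi\rangle\le s(\psi,\phi)^2\qquad(\psi\in V,\ \phi\in V').$$

Take a unit vector $e\in V\cap V'$, set $\phi=e$ and vary $\psi$ near $e$. The right side is of second order, so $(M-\langle e|M|e\rangle)e\perp V$. Varying $\phi$ gives the same for $V'$. Every nonzero vector of $V\cap V'$ is thus an eigenvector of $M$, with a common eigenvalue $\mu$. This space contains the range of $\tau$. If $\mu\ne0$, then $\tau\Delta_-=0$ and so $\rho\Delta_-=0$. If $\mu=0$, then $\tau\Delta_+=0$ and so $\sigma\Delta_+=0$. ∎

## Appendix B: General cost matrices

*Proof of Proposition 2.* Orthogonal states have $T^Q=\frac12$, so for $C^Q$ inequality (5) is (4). For $N=2$ every quantum cost matrix is a multiple of $C^Q$. Let $N\ge3$ and assume (5). For Hermitian $X$ put $C_X=\operatorname{Tr}_A[C(X\otimes\mathbb 1)]$, where $A$ is the first factor. Note that $C_f|f\rangle=0$ for every pure state $f$.

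Fix a pure state $f$ and a state $\alpha$ with range $f^\perp$, and set $\Delta=\frac12(\alpha-f)$. Since $f+\Delta$ is positive definite, $\phi+\Delta$ is a state for all pure $\phi$ near $f$. A coupling with a pure marginal is a product. Hence (5), applied to $(\phi+\Delta,\phi)$, reads

$$\langle\phi|C_\Delta|\phi\rangle\le\langle f|C_\Delta|f\rangle.$$

So $f$ is an eigenvector of $C_\Delta$, and therefore of $C_\alpha$. Let $\alpha$ tend to a pure state $e\perp f$. We find that every $f\perp e$ is an eigenvector of $C_e$, whence $C_e=\kappa(e)(\mathbb 1-e)$.

Since $SCS=C$, we have $\kappa(e)=\kappa(f)$ for $e\perp f$. For $N\ge3$ any two vectors are orthogonal to a third, so $\kappa$ is constant. Pure states span the Hermitian matrices, and thus $C=\kappa(\mathbb 1-S)$. ∎

## Appendix C: Universal coupling

Here $c$ denotes absolute constants, which may change from line to line, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $d\vec n$ be the uniform probability measure on the unit sphere in $\mathbb R^3$.

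For $\vec r\in\mathbb R^3$ of length $r\le1$ we define a map $\Phi_{\vec r}$ of the sphere, with $\Phi_0$ the identity. It keeps the azimuth about $\vec r$, and replaces the height $u_0$ along $\vec r$ by the unique solution $u\in[-1,1]$ of

$$u_0=u-\tfrac r2(1-u^2).\tag{C1}$$

Since $du_0=(1+ru)\,du$, it sends $d\vec n$ to $(1+\vec r\cdot\vec n)\,d\vec n$. It depends continuously on $\vec r$ in the closed ball.

**Lemma C1.** *For $r<1$, the point $\vec n=\Phi_{\vec r}(\vec n_0)$ is a smooth function of $(\vec r,\vec n_0)$. If $\vec r$ varies and $\vec n_0$ is fixed, then*

$$|\dot{\vec n}|^2\le\frac{c\,|\dot{\vec r}|^2}{1+\vec r\cdot\vec n}.$$

*Proof.* As in Moser's method [26], consider the flow

$$\frac{d\vec n}{dy}=\frac{\vec r-(\vec r\cdot\vec n)\vec n}{2(1+y\,\vec r\cdot\vec n)},\qquad0\le y\le1.$$

It preserves the azimuth and $u-\frac{yr}2(1-u^2)$, so its time-one map is $\Phi_{\vec r}$. This proves smoothness and, by compactness, the bound for $r\le\frac12$.

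For $r\ge\frac12$, split $\dot{\vec r}$ into radial and tangential parts. For the radial part, (C1) and $1-u^2\le2(1+ru)$ give

$$|\dot{\vec n}|^2=\frac{\dot r^2(1-u^2)}{4(1+ru)^2}\le\frac{\dot r^2}{2(1+ru)}.$$

The tangential part is produced by a rotation $O$ of angular speed at most $2|\dot{\vec r}|$. Since $\Phi_{O\vec r}=O\Phi_{\vec r}O^{-1}$, it contributes at most $2|\dot{\vec r}|(1+\|d\Phi_{\vec r}\|)$ to $|\dot{\vec n}|$. The differential stretches parallels by $\Lambda^{-1/2}$ and meridians by $\Lambda^{1/2}/(1+ru)$, where

$$\Lambda=\frac{1-u_0^2}{1-u^2}=\Big(1+\frac r2(1+u)\Big)\,\frac{(1-r)+(1+ru)}2.$$

As $0\le1-r\le1+ru$, we have $\frac12(1+ru)\le\Lambda\le2(1+ru)$. Hence both $\|d\Phi_{\vec r}\|^2$ and $1$ are at most $2/(1+ru)$. ∎

**Definition C2.** The seed consists of three independent parts:

- an $N\times2$ complex matrix $g$ with the Gaussian law $\gamma$ of density $\pi^{-2N}e^{-\|g\|_2^2}$;
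- an exponential variable $E$ of mean one;
- a uniform point $\vec n_0$ on the sphere.

Given $\rho$, define $t>0$ and $H$ by

$$H=e^{t\rho/4}g,\qquad\|H\|_2^2=\|g\|_2^2+E.\tag{C2}$$

Put $Q=H^\dagger\rho H$ and $a=\frac12\operatorname{Tr}Q$, and let $\vec r$ be the Bloch vector of the qubit state $Q/2a$. Let $v\in\mathbb C^2$ be a unit vector with Bloch vector $\vec n=\Phi_{\vec r}(\vec n_0)$. Finally, set

$$x=\sqrt\rho\,Hv,\qquad\psi_\rho=x/|x|.\tag{C3}$$

Equation (C2) has a unique solution whenever $\rho g\ne0$. On the null set where $\rho g=0$ or $x=0$, let $\psi_\rho$ be a fixed state.

**Lemma C3.** *The triple $(t,H,\vec n)$ has density $|x|^2$ with respect to $d\nu=e^{-t}dt\,d\gamma(H)\,d\vec n$. Consequently $\mathbb E\,\psi_\rho=\rho$.*

*Proof.* At fixed $g$ we have $dE=a\,dt$. At fixed $t$, the real Jacobian of $g\mapsto H$ is $(\det e^{t\rho/4})^4=e^t$. Therefore

$$e^{-\|g\|_2^2-E}\,dg\,dE=a\,e^{-t}e^{-\|H\|_2^2}\,dH\,dt.$$

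Given $(t,H)$, the point $\vec n$ has density $1+\vec r\cdot\vec n$, and $a(1+\vec r\cdot\vec n)=v^\dagger Qv=|x|^2$. Under $\nu$ the vector $Hv$ is standard Gaussian, so $\mathbb E\,\psi_\rho=\int xx^\dagger d\nu=\rho$. ∎

The next estimate is the reason for giving $g$ two columns.

**Lemma C4.** *For every traceless matrix $K$,*

$$\int\frac{\|H^\dagger KH\|_2^2}{a}\,d\gamma(H)\le c\,\|K\|_2^2.$$

*Proof.* Each entry of $H^\dagger KH$ is a Gaussian polynomial of degree two with $L^2$ norm $\|K\|_2$. Real polynomials $f$ of degree at most two satisfy $\|f\|_{L^6}\le5\|f\|_{L^2}$, by Gaussian hypercontractivity [27].

In the eigenbasis of $\rho$, the variable $a$ is a convex combination of variables $\xi_i/2$, where $\xi_i$ has density $\xi e^{-\xi}$. Jensen's inequality gives $\int a^{-3/2}d\gamma\le2^{3/2}\Gamma(\frac12)$. Now apply Hölder's inequality with exponents $3$ and $\frac32$. ∎

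**Proposition C5.** *Let $\rho=R^2$, with $R>0$, move along a smooth path of states. The speed $|\dot\psi_\rho|$ in the metric $\vartheta(\psi,\phi)=\arccos|\langle\psi|\phi\rangle|$ satisfies*

$$\big(\mathbb E\,|\dot\psi_\rho|^2\big)^{1/2}\le\|\dot R\|_2+c\,\|\dot\rho\|_2.$$

*Proof.* Almost surely $g$ has rank two. Then $a>0$ and $r<1$ along the whole path, and all quantities in Definition C2 are smooth. Choose the phase of $v$ so that $\dot v\perp v$, which gives $|\dot v|=\frac12|\dot{\vec n}|$. Derivatives are taken at a fixed seed and then regarded as functions of $(t,H,\vec n)$.

If $P$ projects onto $x^\perp$, then $|\dot\psi_\rho|=|P\dot x|/|x|$. The density in Lemma C3 cancels the denominator:

$$\mathbb E\,|\dot\psi_\rho|^2=\int\big|P\big(\dot RHv+R\dot Hv+RH\dot v\big)\big|^2d\nu.\tag{C4}$$

We bound the three terms in $L^2(\nu)$. The first has norm at most $\|\dot R\|_2$.

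For the second term, put

$$G=\int_0^{t/4}e^{y\rho}\dot\rho\,e^{-y\rho}\,dy.$$

This matrix is traceless and $\|G\|_2\le e^{t/4}\|\dot\rho\|_2$. Duhamel's formula gives $\dot H=GH+\frac14\dot t\,\rho H$. By (C2) the norm $\|H\|_2$ is constant along the path, which determines $\dot t$:

$$\dot H=GH-\frac w{2a}\,\rho H,\qquad w=\operatorname{Re}\operatorname{Tr}H^\dagger GH.$$

Since $\|R\rho H\|_2\le\|RH\|_2=\sqrt{2a}$, we get $\|R\dot H\|_2\le\|GH\|_2+|w|/\sqrt{2a}$. Under $\nu$ the matrix $G$ is independent of $H$. Lemma C4 therefore yields

$$\int\|R\dot H\|_2^2\,d\nu\le c\int_0^\infty e^{-t}\|G\|_2^2\,dt\le c\,\|\dot\rho\|_2^2.\tag{C5}$$

For the third term, the Gram determinant formula gives $|x|^2|PRH\dot v|^2=|\dot v|^2\det Q$, and $\det Q=a^2(1-r^2)$. By Lemma C1,

$$|PRH\dot v|^2\le c\,a\,|\dot{\vec r}|^2\,\frac{1-r^2}{(1+\vec r\cdot\vec n)^2}.$$

The last fraction has integral one with respect to $d\vec n$, and $a|\dot{\vec r}|^2$ does not depend on $\vec n$. Differentiating the Bloch representation of $Q$ gives

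$$a|\dot{\vec r}|\le\|\dot Q\|_2\le\|H^\dagger\dot\rho H\|_2+2\sqrt{2a}\,\|R\dot H\|_2.$$

Hence $\int a|\dot{\vec r}|^2d\nu\le c\|\dot\rho\|_2^2$, by (C5) and Lemma C4 with $K=\dot\rho$. Minkowski's inequality in (C4) completes the proof. ∎

**Lemma C6.** *For all states, $F_S\le\operatorname{Tr}\sqrt\rho\sqrt\sigma$.*

*Proof.* For a bipartite vector with Schmidt form $\Psi=\sum_i\sqrt{q_i}\,e_i\otimes f_i$, the Cauchy–Schwarz inequality gives

$$\langle\Psi|S|\Psi\rangle=\sum_{i,j}\sqrt{q_iq_j}\,\langle e_i|f_j\rangle\langle f_i|e_j\rangle\le\sum_{i,j}\sqrt{q_iq_j}\,|\langle e_i|f_j\rangle|^2.$$

The right side is $\operatorname{Tr}\sqrt\rho\sqrt\sigma$ evaluated on the marginals of $\Psi$. This function is jointly concave [28], so the bound extends to mixed couplings. ∎

*Proof of Theorem 3.* Put $\Theta=\arccos\operatorname{Tr}\sqrt\rho\sqrt\sigma$, and suppose first that $\rho,\sigma>0$. For $0\le\theta\le1$ let

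$$Y=(1-\theta)\sqrt\rho+\theta\sqrt\sigma,\qquad R=Y/\|Y\|_2,\qquad\rho_\theta=R^2.$$

Then $R$ follows a great circle, so $\int_0^1\|\dot R\|_2\,d\theta=\Theta$. Since $\|Y\|_2^2\ge\frac12$, the operator norm of $R$ is at most $\sqrt{2\lambda}$. Hence $\|\dot\rho_\theta\|_2\le2\sqrt{2\lambda}\,\|\dot R\|_2$.

For a second bound, note that

$$\tfrac d{d\theta}Y^2=\sigma-\rho+(2\theta-1)(\sqrt\sigma-\sqrt\rho)^2.$$

This has trace norm at most $4D$, by the Powers–Størmer inequality $\|\sqrt\sigma-\sqrt\rho\|_2^2\le2D$ [20]. As $\rho_\theta=Y^2/\operatorname{Tr}Y^2$, we get $\|\dot\rho_\theta\|_2\le\|\dot\rho_\theta\|_1\le16D$.

Integrating Proposition C5 with Minkowski's inequality gives

$$\big(\mathbb E\,\vartheta(\psi_\rho,\psi_\sigma)^2\big)^{1/2}\le\Theta+c\min\{\sqrt\lambda\,\Theta,\ D\}.\tag{C6}$$

At each fixed state the map $\rho\mapsto\psi_\rho$ is almost surely continuous, because $\rho g\ne0$ and $x\ne0$ there. By bounded convergence, (C6) extends to singular states.

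The function $y\mapsto\sin^2\sqrt y$ is concave on $[0,\pi^2/4]$. So $\sqrt{2T^u}$ is at most the sine of the left side of (C6). On $[0,\frac\pi2]$ the sine is increasing and 1-Lipschitz, and $\Theta\le\frac\pi2\sin\Theta$. Lemma C6 gives $\sin\Theta\le\sqrt{1-F_S^2}$, and (6) follows. Finally $1-F_S^2\le4T^Q\le2D$, which gives (7). ∎

## Appendix D: Lower bounds for universal couplings

*Proof of Proposition 4.* Independently of the seed, choose Haar-random mutually orthogonal subspaces $K,A,B$ of dimensions $\ell-k,k,k$. Let $\rho$ and $\sigma$ be maximally mixed on $K\oplus A$ and $K\oplus B$. Then $D=k/\ell$ and $\rho\Delta_-=0$, so $F_S=1-D$ by Theorem 1.

Almost surely $\psi_\rho\in K\oplus A$. Given $\rho$ and the seed, $A$ is a uniformly distributed subspace of the range of $\rho$. The squared norm $\xi$ of the component of $\psi_\rho$ in $A$ therefore has the law $\mathrm{Beta}(k,\ell-k)$. The same holds for the squared norm $\xi'$ of the component of $\psi_\sigma$ in $B$.

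Since $|\langle\psi_\rho|\psi_\sigma\rangle|^2\le(1-\xi)(1-\xi')$, averaging over the subspaces and the seed gives

$$\mathbb E\,|\langle\psi_\rho|\psi_\sigma\rangle|^2\le\mathbb E(1-\xi)^2=(1-D)^2+\frac{D(1-D)}{\ell+1}.$$

Some pair thus satisfies (8).

For $k=1$ the classical maximal coupling gives $M_p\le1/\ell$. On the other hand $s(\psi_\rho,\psi_\sigma)^2\ge\xi$, and $\xi\ge1/\ell$ with probability $(1-1/\ell)^{\ell-1}\ge1/e$. Hence $\mathbb E\,s^p\ge\ell^{-p/2}/e$ for some pair. ∎

## Appendix E: Transport of order below two

Let $1\le p\le2$. For $\epsilon,s\in[0,1]$ consider the qutrit states

$$\rho=|0\rangle\langle0|,\qquad\sigma=(1-\epsilon)\phi+\epsilon|2\rangle\langle2|,\qquad|\phi\rangle=\sqrt{1-s^2}\,|0\rangle+s|1\rangle.$$

They satisfy

$$D=d(\epsilon,s):=\frac\epsilon2+\sqrt{\frac{\epsilon^2}4+(1-\epsilon)s^2},\qquad M_p=\epsilon+(1-\epsilon)s^p.\tag{E1}$$

The first formula follows from (A1). For the second, take a unit vector $\chi$ in the range of $\sigma$ and put $y=|\langle\phi|\chi\rangle|^2$. Its cost $(1-(1-s^2)y)^{p/2}$ is concave in $y$, hence at least $1-y+ys^p$. In any ensemble for $\sigma$ the mean of $y$ is $1-\epsilon$, and the spectral ensemble attains the bound.

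These states are extremal in every dimension.

**Proposition E1.** *Suppose that $\epsilon+(1-\epsilon)s^p\le\mu+\kappa\,d(\epsilon,s)$ for all $\epsilon,s\in[0,1]$. Then $M_p\le\mu+\kappa D$ for all $N$ and all $\rho,\sigma\in\Omega_N$.*

*Proof.* The choices $\epsilon=s=0$ and $\epsilon=1$ give $\mu\ge0$ and $\mu+\kappa\ge1$. Take the blocks of Lemma A1. A block with $\delta_k=0$ is coupled at cost $m_ks_k^p\le\mu m_k+\kappa D_k$, by the case $\epsilon=0$.

Since $\sum\delta_k=0$, the other blocks can be cut into proportional pieces and matched in pairs with opposite $\delta_k$. It suffices to couple each pair, labelled $1$ and $2$, at cost at most $\mu(m_1+m_2)+\kappa(D_1+D_2)$.

Choose the labels so that $D_1/m_1\le D_2/m_2=:t$. By the symmetry between the two marginals we may assume $\delta_1=-\delta_2=\delta>0$. Write $s=s_1$. For $\delta\le m\le m_1$ consider the smaller block $\big((m+\delta)\psi_1,(m-\delta)\phi_1\big)$. Its trace distance divided by $m$ is

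$$\sqrt{\eta^2+(1-\eta^2)s^2},\qquad\eta=\delta/m.\tag{E2}$$

This ratio passes continuously from $1$ to $D_1/m_1$, so we can fix $m$ for which it equals $t$. The rest of block 1 has equal weights and costs $(m_1-m)s^p$.

We now superpose the smaller block with block 2. Define the $N\times2$ matrices

$$X=\big(\sqrt{m+\delta}\,\psi_1,\ \sqrt{a_2}\,\psi_2\big),\qquad Y=\big(\sqrt{m-\delta}\,\phi_1,\ \sqrt{b_2}\,\phi_2\big),$$

with phases such that $\langle\psi_j|\phi_j\rangle\ge0$. By (A1),

$$\operatorname{Tr}X^\dagger X=\operatorname{Tr}Y^\dagger Y=m+m_2,\qquad\operatorname{Tr}X^\dagger Y=\sqrt{1-t^2}\,(m+m_2).$$

The Hermitian $2\times2$ matrices $X^\dagger X-Y^\dagger Y$ and $\frac12(X^\dagger Y+Y^\dagger X)-\sqrt{1-t^2}\,X^\dagger X$ are thus traceless. Choose an orthonormal basis $e_\pm$ whose Bloch vectors are orthogonal to the Pauli vectors of both matrices. In this basis both have zero diagonal. (For a single matrix this device appears in [11, Theorem 1].)

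Consequently $|Xe_\pm|=|Ye_\pm|$, and the corresponding pure states are at distance at most $t$. With weights $|Xe_\pm|^2$ they couple $XX^\dagger$ with $YY^\dagger$ at cost at most $(m+m_2)t^p$.

Expression (E2) is convex in $s$, so $t\le\eta+(1-\eta)s$. Convexity of the $p$th power then gives $mt^p\le\delta+(m-\delta)s^p$. Also $m_2t^p\le D_2$. The total cost of the pair is therefore at most

$$(2\delta+b_1s^p)+(D_2-\delta).$$

The hypothesis with $\epsilon=2\delta/a_1$, multiplied by $a_1$, bounds the first bracket by $\mu(m_1+\delta)+\kappa(D_1+\delta)$. Since $\delta\le D_2\le m_2$, $\mu\ge0$ and $\mu+\kappa\ge1$, the second is at most $\mu(m_2-\delta)+\kappa(D_2-\delta)$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 5.* Proposition E1 with $\mu=0$, together with (E1), gives (10). Theorem 1 and the case $\epsilon=1$ give $K_2=1$. For fixed $0<\epsilon<1$ we have $d(\epsilon,s)=\epsilon+O(s^2)$, so $K_p>1$ when $p<2$.

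The bound $D\le M_1$ is the triangle inequality, and pure states saturate it. For the upper bound put

$$f(d)=1-\tfrac12(1-d)\big(1+\sqrt{1-d}\,\big).$$

This function is concave and differentiable on $[0,1]$, with $f(0)=0$ and $f'(0)=\frac54$.

Let $d=d(\epsilon,s)>0$ and $u=1-\sqrt{1-d}$. The quadratic equation for $d$ reads $d(1-d)=(1-\epsilon)(d-s^2)$. Moreover $d-s^2=2u-u^2-s^2\le2u(1-s)$. Therefore

$$(1-\epsilon)(1-s)\ge\frac{d(1-d)}{2u}=1-f(d),$$

that is, $\epsilon+(1-\epsilon)s\le f(d)$. This also holds for $d=0$. Proposition E1, applied to the tangent of $f$ at $D$, gives $M_1\le f(D)\le\frac54D$.

For any prescribed $d$, the choice $s=u$ and $1-\epsilon=\frac12(1-u)(2-u)$ gives $d(\epsilon,s)=d$ and $M_1=f(d)$. Letting $d\to0$ shows that $\frac54$ is optimal. ∎
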